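# The Communication Complexity of Intermixed Split Monotone Variational Inclusion Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intermixed algorithm solves two split monotone variational inclusion problems, each with a finite family of variational inequalities, by two sequences coupled through $\rho$-contractions. We determine how much communication between the two sides is needed to approximate its limit to accuracy $\varepsilon$. We assume that the problems are posed in $\mathbb R^d$, that the limit has norm at most $1$, and that local computation is free. We also assume that $1/2\le\rho<1$, that $\varepsilon$ is below an absolute constant, and that $d$ is at least a fixed power of $\Gamma=1/(\varepsilon(1-\rho))$. Over all randomized protocols, the optimal number of bits is $\Theta(d(1-\rho)^{-1}\log(1/\varepsilon))$ if each side knows only its own contraction, and $\Theta(d(1-\rho)^{-1/2}\log(1/\varepsilon))$ if both contractions are public. Among protocols with at most $d^2/\mathrm{poly}(\Gamma)$ bits, we also find the optimal number of messages, including its leading constant. The lower bounds need no oracle or linear span assumption. We give applications, also in high dimension, to two-party convex minimization and to the split feasibility problem.

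## 1. Introduction

Let $T:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. For $i=1,2$, let $A_i$ be inverse strongly monotone and $M_i$ maximal monotone on $H_i$. The split monotone variational inclusion problem (SMVI) of Moudafi [1] asks for $x$ such that
$$0\in A_1x+M_1x,\qquad 0\in A_2Tx+M_2Tx. \tag{1}$$
One may also require that $x$ solve variational inequalities $VI(C_0,B_i)$ for finitely many inverse strongly monotone mappings $B_i$ and a closed convex set $C_0$. The common solutions form a closed convex set. Every nonempty closed convex set arises in this way: take its normal cone for $M_1$, let the other monotone operators vanish, and let $C_0=H_1$.

Building on Yao et al. [2], Sriprad and Srisawat [3] treated two such problems at once. Denote their nonempty solution sets by $C$ and $D$, and let $f,g$ be $\rho$-contractions.

*Algorithm 1* (see [3]). With $G^x,G^y$ the forward–backward mappings of the two problems (1), put
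$$\begin{aligned}
x_{n+1}&=\delta_nx_n+\sigma_nP_{C_0}\Big(I-\mu_n^x\sum_i a_i^xB_i^x\Big)x_n+\eta_n\big(\alpha_nf(y_n)+(1-\alpha_n)G^xx_n\big),\\
y_{n+1}&=\delta_ny_n+\sigma_nP_{C_0}\Big(I-\mu_n^y\sum_i a_i^yB_i^y\Big)y_n+\eta_n\big(\alpha_ng(x_n)+(1-\alpha_n)G^yy_n\big).
\end{aligned}$$

Its target is the pair $u^*=(\tilde x,\tilde y)$ defined by
$$\tilde x=P_Cf(\tilde y),\qquad \tilde y=P_Dg(\tilde x), \tag{2}$$
which exists and is unique by Banach's theorem. We call (2) the *intermixed problem*. (As printed, the convergence theorem of [3] requires the steps $\mu_n$ to be both summable and bounded away from zero. We do not use that theorem.)

The distinctive feature of Algorithm 1 is that the two problems are never brought together. One party, Alice, can keep the first problem and another, Bob, the second. They only exchange vectors.

**Question.** How much must the two parties exchange in order to solve (2), if they may use any method at all?

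Lower bounds for fixed point problems are known in oracle models [4–6]. They do not answer the question, because each party knows its whole problem and may transmit any function of it. In the communication model, exponential bounds are known for mappings with Lipschitz constant greater than $1$ [7, 8].

The closest results concern the minimization of a sum of two convex functions held by different parties. Tsitsiklis and Luo [9] proved that $\Omega(d\log(1/\varepsilon))$ bits are needed; see also [10]. This bound does not grow with the condition number $\kappa$, whereas accelerated methods with compression [11] use about $d\sqrt\kappa\log(1/\varepsilon)$ bits. Arjevani and Shamir [12] showed that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds are needed under a span assumption on the algorithm. Without that assumption they treated a single round. Bounds of order $d^2$ are known for linear problems that are solved exactly or whose conditioning deteriorates with $d$ [13, 14]. We know of no earlier lower bound for unrestricted protocols that gives the product of the dimension, the conditioning factor and $\log(1/\varepsilon)$.

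We answer the question in high dimension. The couplings are called *private* if only Alice knows $f$ and only Bob knows $g$, and *public* if both parties know both. Put
$$\theta=\rho\quad\text{(private)},\qquad \theta=\frac{\rho}{1+\sqrt{1-\rho^2}}\quad\text{(public)}. \tag{3}$$
The model is made precise in Definitions 1 and 2.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $1/2\le\rho<1$, $0<\varepsilon\le\varepsilon_0$, $\Gamma=1/(\varepsilon(1-\rho))$ and $d\ge\Gamma^{80}$. Consider randomized protocols that solve (2) in $\mathbb R^d$ to accuracy $\varepsilon$ whenever $\|u^*\|\le1$.*

1. *The least possible number of bits is*
$$\Theta\Big(d\,\frac{\log(1/\varepsilon)}{\log(1/\theta)}\Big).$$
2. *Among protocols with at most $d^2\Gamma^{-70}$ bits, the least possible number of messages is*
$$\frac{\log(1/\varepsilon)+O(1)}{\log(1/\theta)}.$$

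*All implied constants are absolute. The lower bounds hold already for linear subspaces $C,D$ and affine $f,g$.*

Here $\log(1/\theta)$ has order $1-\rho$ in the private case and $\sqrt{1-\rho}$ in the public case.

The main tool is Theorem 2. Roughly, it says that $c$ bits of communication about two random $m\times m$ orthogonal matrices reveal only $O(1+c/m)$ terms of their Krylov sequence. Reductions to Krylov methods were known for matrix–vector queries [4, 15].

Several ingredients have precedents. Lemma 2 is a linear analogue of the pointer chasing argument of Nisan and Wigderson [16]. Lemma 4 is inspired by density restoration in lifting theorems [17] and by decompositions of measures into parts with small covariance [18]. The upper bounds combine Peaceman–Rachford splitting [19, 20], varying step sizes [21] and random rounding [22].

## 2. Preliminaries

Logarithms are natural, and $O,\Omega,\Theta$ hide absolute constants only. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_{L^2}=(\mathbb E\|w\|^2)^{1/2}$.

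**Definition 1.** In a *protocol*, Alice and Bob have separate inputs and shared random coins, and they send each other binary messages. The coins and the earlier bits determine who speaks, where a message ends and when the protocol stops. Each bit, and each party's final output, is an arbitrary function of that party's input, the coins and the earlier bits. We require only that these functions be measurable on the families of inputs, parametrized by matrices, that appear below. A *$(c,r)$-protocol*, where $c,r\ge1$, never uses more than $c$ bits or $r$ messages.

**Definition 2.** In the intermixed problem, Alice's input is $(C,f)$ and Bob's is $(D,g)$. The sets $C,D\subseteq\mathbb R^d$ are nonempty, closed and convex, and $f,g:\mathbb R^d\to\mathbb R^d$ are $\rho$-Lipschitz. In the public case both parties receive $f$ and $g$. A protocol has *accuracy $\varepsilon$* if, for every input with $\|u^*\|\le1$, the outputs $x$ of Alice and $y$ of Bob satisfy $\|(x,y)-u^*\|\le\varepsilon$ with probability at least $2/3$.

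In the rest of this section, $m\ge9$ and $U,V$ are independent Haar distributed matrices in the orthogonal group $\mathrm O(m)$. Alice holds $U$ and Bob holds $V$. Put
$$W=\begin{pmatrix}0&U\\V&0\end{pmatrix}.$$
By the volume bound, the unit balls of $\mathbb R^m$ and $\mathbb R^{2m}$ contain $m^{-1/2}$-nets with at most $m^m$ and $m^{2m}$ points, respectively.

The first lemma uses two standard Gaussian comparisons (see [23, 24]).

**Lemma 1.** *Let $\mathcal E$ be an event of probability $p>0$.*

1. $\|\mathbb E[W\mid\mathcal E]\|_F^2\le(6/m)\log(1/p)$.
2. *If $\mathcal Q$ is a positive semidefinite operator on the space of $m\times m$ matrices and $\|\mathcal Q\|\le\tau$, where $\tau>0$, then*
$$\mathbb E[\langle V,\mathcal QV\rangle\mid\mathcal E]\le\frac{6\operatorname{tr}\mathcal Q+12\tau\log(1/p)}{m}.$$

*Proof.* A standard Gaussian $m\times m$ matrix has the polar decomposition $G=V'|G|$, where $V'$ is Haar distributed and independent of $|G|$. By invariance, $\mathbb E|G|=aI$. We have $\mathbb E\operatorname{tr}|G|^2=m^2$ and $\mathbb E\operatorname{tr}|G|^4=m^2(2m+1)$, so Hölder's inequality gives $a^2\ge m^2/(2m+1)\ge m/3$. Since $\mathbb E[G\mid V']=aV'$, Jensen's inequality yields
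$$\mathbb Ee^{\langle X,V\rangle}\le e^{3\|X\|_F^2/(2m)} \tag{4}$$
for every matrix $X$. By independence, (4) also holds for $W$.

For any bounded random variable $Z$, Jensen's inequality also gives
$$\mathbb E[Z\mid\mathcal E]\le\log(1/p)+\log\mathbb Ee^Z. \tag{5}$$
Taking $Z=(m/3)\langle\mathbb E[W\mid\mathcal E],W\rangle$ proves assertion 1.

Now let $t=m/(12\tau)$ and let $G$ be independent of $V$. By (4),
$$\mathbb Ee^{t\langle V,\mathcal QV\rangle}=\mathbb Ee^{\sqrt{2t}\langle V,\mathcal Q^{1/2}G\rangle}\le\mathbb Ee^{(3t/m)\langle G,\mathcal QG\rangle}=\det\Big(I-\frac{6t}m\mathcal Q\Big)^{-1/2}\le e^{6t\operatorname{tr}\mathcal Q/m}.$$
The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. Assertion 2 follows from (5). ∎

A *rectangle partition* $\mathcal P$ is a countable partition of $\mathrm O(m)^2$, up to a null set, into measurable product sets of positive probability, called cells. Its entropy is $H(\mathcal P)=\sum_R\mathbb P(R)\log(1/\mathbb P(R))$. Conditionally on a cell, $U$ and $V$ are independent. The transcripts of a deterministic protocol define such a partition. Lemma 1 gives
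$$\mathbb E\,\|\mathbb E[W\mid\mathcal P]\|_F^2\le 6H(\mathcal P)/m. \tag{6}$$

Fix an integer $1\le\ell<m$ and put $\beta=\sqrt{\ell/m}$. For a random vector $w\in\mathbb R^m$, define
$$[w]_{\mathcal P}=\max_E\|P_Ew\|_{L^2},$$
where $E$ ranges over the random $\ell$-dimensional subspaces that are constant on cells. On a cell $R$, the maximum is attained by the span of the $\ell$ leading eigenvectors of $\mathbb E[ww^{\mathsf T}\mid R]$. The quantity $[w]_{\mathcal P}$ is a seminorm in $w$, is at most $\|w\|_{L^2}$, and does not decrease when $\mathcal P$ is refined.

**Lemma 2.** *Let $\mathcal P$ be a rectangle partition with $H(\mathcal P)+jm\log m\le\ell^2$. Suppose that $\|w\|\le1$ and that on each cell $w$ is a function of $U$ alone. Let $L_j=\cdots VUV$ be the alternating product of $j$ factors whose rightmost factor is $V$. Then*
$$[L_jw]_{\mathcal P}\le[w]_{\mathcal P}+9j\beta.$$
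*The same holds with $U$ and $V$ exchanged.*

*Proof.* We prove both assertions together by induction on $j$. The case $j=0$ is trivial.

Let $E$ be the span of the leading eigenvectors on each cell, and put $w'=w-P_Ew$. The conditional second moment matrix of $w$ has trace at most $1$, so that of $w'$ has norm at most $1/\ell$. Round $w'$ to a point $\hat w$ of the net. The conditional second moment matrix of $\hat w$ has norm at most $(\ell^{-1/2}+m^{-1/2})^2\le4/\ell$.

Refine $\mathcal P$ by the value of $\hat w$. On each cell, $\hat w$ depends only on $U$. We therefore obtain a rectangle partition $\mathcal P'$, and $H(\mathcal P')\le H(\mathcal P)+m\log m$.

Let $E'$ attain $[V\hat w]_{\mathcal P'}$. For a cell $R$ of $\mathcal P$, define a positive semidefinite operator $\mathcal Q_R$ by
$$\langle X,\mathcal Q_RX\rangle=\mathbb E\big[\|P_{E'}X\hat w\|^2\mid R\big].$$
Then $\operatorname{tr}\mathcal Q_R\le\ell$ and $\|\mathcal Q_R\|\le4/\ell$. Given $R$, the pair $(E',\hat w)$ is independent of $V$. Hence, by Lemma 1,
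$$[V\hat w]_{\mathcal P'}^2=\sum_R\mathbb P(R)\,\mathbb E[\langle V,\mathcal Q_RV\rangle\mid R]\le\frac{6\ell+48H(\mathcal P)/\ell}{m}\le54\beta^2.$$

On each cell of $\mathcal P'$, the vector $V\hat w$ depends only on $V$. The induction hypothesis, with the roles exchanged, gives $[L_j\hat w]_{\mathcal P'}\le8\beta+9(j-1)\beta$. Finally, $L_j$ is orthogonal, so
$$[L_jw]_{\mathcal P}\le\|P_Ew\|_{L^2}+m^{-1/2}+[L_j\hat w]_{\mathcal P'}\le[w]_{\mathcal P}+9j\beta.\qquad∎$$

Call a cell *regular* if, conditionally on it, $\langle X,U\rangle$ and $\langle X,V\rangle$ have variance at most $48/m$ whenever $\|X\|_F=1$. A rectangle partition is regular if all its cells are. The trivial partition is regular, since its variances equal $1/m$.

**Lemma 3.** *Let $n\ge1$, let $\mathcal P$ be regular with $H(\mathcal P)+nm\log m\le\ell^2$, and put $\bar W=\mathbb E[W\mid\mathcal P]$. Let $e\in\mathbb R^{2m}$ and a matrix $X$ with $2m$ columns be constant on cells. Assume $\|e\|\le1$, $\|X\|\le1$ and $\mathbb E\|X\|_F^2\le6\ell^2/m$. Then*
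$$\|X(W^j-\bar W^j)e\|_{L^2}\le46n^2\beta\qquad(0\le j\le n).$$

*Proof.* It suffices to prove the bound $23n^2\beta$ when $e$ lies in a fixed summand of $\mathbb R^m\oplus\mathbb R^m$. Write
$$y=(W^j-\bar W^j)e=\sum_{i=0}^{j-1}W^{j-1-i}(W-\bar W)\bar W^ie.$$
Both $W$ and $\bar W$ exchange the two summands. Thus each vector in this formula lies in a fixed summand, which we identify with $\mathbb R^m$.

The vector $w_i=(W-\bar W)\bar W^ie$ has the form $(U-\bar U)e'$ or $(V-\bar V)e'$, where bars denote conditional means, $e'$ is constant on cells, and $\|e'\|\le1$. We have $\|w_i\|\le2$, and regularity gives $[w_i]_{\mathcal P}^2\le48\ell/m$. The next factor applied to $w_i$, if there is one, is the other party's matrix. So Lemma 2 applies to $w_i/2$ and gives
$$[W^{j-1-i}w_i]_{\mathcal P}\le7\beta+18(j-1-i)\beta\le18n\beta.$$
Hence $[y]_{\mathcal P}\le18n^2\beta$.

Restrict $X$ to the summand containing $y$, and let $E$ be spanned by its $\ell$ leading right singular vectors. Since $\|y\|\le2$,
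$$\|Xy\|\le\|P_Ey\|+2\|X\|_F/\sqrt\ell.$$
Therefore $\|Xy\|_{L^2}\le18n^2\beta+2\sqrt6\,\beta\le23n^2\beta$. ∎

**Lemma 4.** *In a deterministic protocol on $(U,V)$ with at most $c$ bits, the sender of each message can append auxiliary symbols, almost surely finitely many, so that the current cell is regular at the end of every message. The final partition then has entropy at most $2c$.*

*Proof.* Suppose that Alice has finished a message and that some $X$ with $\|X\|_F=1$ gives $\langle X,U\rangle$ a conditional variance greater than $48/m$. Fix such an $X$, depending only on the current cell. Let $Z$ be $\sqrt{m/48}\,\langle X,U\rangle$ minus its conditional mean, and let $v>1$ be its conditional variance. Alice appends the integer $J$ nearest to $Z$, and she repeats this as long as such an $X$ exists. Bob does the same after his messages.

The original bits are computed as before. A party's symbols do not change the conditional law of the other party's matrix, so each completed message leaves a regular cell.

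Condition on the past. Comparison with the probabilities $2^{-|k|}/3$, $k\in\mathbb Z$, bounds the entropy of $J$ by
$$\log3+(\sqrt v+\tfrac12)\log2\le3v.$$
Since $|Z-J|\le1/2$, the variance of $\mathbb E[Z\mid J]$ is at least $v-1/4$. The increment of the conditional mean of $W$ caused by $J$ therefore has expected squared Frobenius norm at least $(48/m)(v-1/4)\ge36v/m$.

Let $H_k<\infty$ be the entropy of the first $k$ symbols, original or auxiliary. Martingale increments are orthogonal, so by (6) their expected squared norms up to that time sum to at most $6H_k/m$. The chain rule gives
$$H_k\le c+\frac m{12}\cdot\frac{6H_k}m,$$
that is, $H_k\le2c$. The same estimates bound the expected number of auxiliary symbols by $c/3$, uniformly in $k$. Letting $k\to\infty$ completes the proof. ∎

## 3. Main Results

We first show that an arbitrary protocol advances along the Krylov sequence of $W$ at a bounded speed.

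**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $m\ge9$, $n\ge1$, and let $b\in\mathbb R^{2m}$ be a fixed unit vector. Suppose that Alice outputs $z\in\mathbb R^{2m}$, $\|z\|\le1$, after a deterministic $(c,r)$-protocol on independent Haar matrices $U,V$. Put*
$$\omega=Kn^6\Big(\frac{c+nm\log m}{m^2}\Big)^{1/4}.$$

1. *With probability at least $9/10$, $|\langle b,W^jb\rangle|\le\omega$ for all $1\le j\le n$.*
2. *With probability at least $4/5$, $|\langle z,W^jb\rangle|\le\omega$ for all $r+2\le j\le n$.*
3. *With probability at least $4/5$, $|\langle z,W^jb\rangle|\le\omega+8^{\,4+2^{24}c/m-j}$ for all $0\le j\le n$.*

*Proof.* The argument has five steps.

*Step 1. Preparation.* We may assume $\omega<1$. Pad the protocol with empty messages so that it has exactly $r$. Add a message number $r+1$, in which Alice sends a net point $\hat z$ with $\|z-\hat z\|\le m^{-1/2}$. This takes at most $3m\log m$ bits.

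Apply Lemma 4. The entropy is at most $2c$ after $r$ messages and at most $2c+6m\log m$ at the end. Put
$$\ell=\big\lceil(2c+(n+6)m\log m)^{1/2}\big\rceil.$$
Then $n^6\beta=O(\omega/K)$, and $\ell<m$ if $K$ is large. Lemma 3 applies to every partition obtained by stopping at the end of a message.

For the trivial partition, $\bar W=0$. Lemma 3 with $X=b^{\mathsf T}$ and Markov's inequality prove assertion 1.

*Step 2. Division into phases.* We construct successively finer regular partitions $\mathcal P_0,\dots,\mathcal P_S$, with $\mathcal P_0$ trivial. Write $\bar W_s=\mathbb E[W\mid\mathcal P_s]$ and $\Delta_s=\bar W_s-\bar W_{s-1}$. Each $\Delta_s$ consists of two off-diagonal blocks of norm at most $2$.

For assertion 2, take $S=r+1$ and let $\mathcal P_s$ be the partition after $s$ messages. One message changes only one block, so $\Delta_s^2=0$.

For assertion 3, take $S=\lceil2^{23}c/m\rceil+1$. Let $\bar W^{(i)}$ be the conditional mean after $i$ messages, and put $\tau_0=0$. For $1\le s<S$, let $\tau_s$ be the first $i$ with $\tau_{s-1}<i\le r$ and
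$$\|\bar W^{(i)}-\bar W^{(\tau_{s-1})}\|_F>2^{-8},$$
or let $\tau_s=r$ if there is none. Let $\mathcal P_s$ be the partition at time $\tau_s$.

If $\tau_{S-1}<r$, then $\sum_{s<S}\|\Delta_s\|_F^2>2^{-16}(S-1)$. By orthogonality and (6), this sum has mean at most $12c/m$. Hence
$$\mathbb P(\tau_{S-1}<r)\le1/10. \tag{7}$$
On the event $\tau_{S-1}=r$, obtain $\mathcal P_S$ by adding message $r+1$. On the complement, make no refinement and redefine $\hat z=0$. Then $\hat z$ is constant on the cells of $\mathcal P_S$.

Before the last message of a phase, both blocks have moved by at most $2^{-8}$. The last message moves only one of them. Thus, in both constructions,
$$\|\Delta_s\|\le2,\qquad\|\Delta_s^2\|\le2^{-7}. \tag{8}$$
If $S>n$, the assertion in question is empty or trivial. So assume $S\le n$.

*Step 3. A product ordered by time.* We work with polynomials $e=\sum_{j=0}^ne[j]\zeta^j$ with coefficients in $\mathbb R^{2m}$, modulo $\zeta^{n+1}$. Put $|e|=\sum_j\|e[j]\|$ and
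$$R_s=(I-\zeta\bar W_s)^{-1},\qquad G_s=(I-\zeta\Delta_s)^{-1},\qquad\Phi_s=G_s\cdots G_1b,\qquad\Phi_0=b.$$
For the norm $|\cdot|$, the operator $R_s$ has norm at most $n+1$. By (8), $G_s$ has norm at most $4$.

In the first construction, $G_s=I+\zeta\Delta_s$, so
$$\Phi_S[j]=0\qquad(j\ge r+2). \tag{9}$$
In the second, (8) gives $\sum_j8^j\|\Delta_s^j\|\le17\sum_i2^{-i}=34$. Hence $\sum_j8^j\|\Phi_S[j]\|\le34^S\le8^{2S}$, and
$$\|\Phi_S[j]\|\le8^{\,4+2^{24}c/m-j}. \tag{10}$$

*Step 4. We show that $\Phi_S$ is close to $R_Sb$.* Put
$$e_s=(I-\zeta\bar W_s)\Phi_s,\qquad\xi_s=\zeta\bar W_{s-1}(R_s-R_{s-1})e_{s-1}.$$
Then $e_0=b$ and $\Phi_s=R_se_s$. Since $I-\zeta\Delta_s=(I-\zeta\bar W_s)+\zeta\bar W_{s-1}$,
$$(I-\zeta\Delta_s)R_se_{s-1}=e_{s-1}+\zeta\bar W_{s-1}R_se_{s-1}=R_{s-1}e_{s-1}+\xi_s=\Phi_{s-1}+\xi_s.$$
Applying $(I-\zeta\bar W_s)G_s$ gives $e_{s-1}=e_s+(I-\zeta\bar W_s)G_s\xi_s$. Therefore
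$$|e_s-e_{s-1}|\le8|\xi_s|. \tag{11}$$

Let $\chi_s$ be the indicator of $|e_{s-1}|\le2$. The polynomial $\chi_s\xi_s$ is a sum of at most $n^2$ monomials whose coefficients have the form
$$\bar W_{s-1}(\bar W_s^j-W^j)e+\bar W_{s-1}(W^j-\bar W_{s-1}^j)e,\qquad e=\chi_se_{s-1}[i].$$
Here $\|e\|\le2$, and both $e$ and $\bar W_{s-1}$ are constant on the cells of $\mathcal P_{s-1}$ and of $\mathcal P_s$. By (6), $X=\bar W_{s-1}$ satisfies the hypotheses of Lemma 3. Apply that lemma to the first term with $\mathcal P_s$ and to the second with $\mathcal P_{s-1}$. We obtain $\mathbb E\chi_s|\xi_s|=O(n^4\beta)$.

Thus $\Xi=8\sum_{s=1}^S\chi_s|\xi_s|$ has mean $O(n^5\beta)$. If $\Xi\le1$, induction with (11) shows that $\chi_s=1$ and $|e_s-b|\le\Xi$ for all $s$. In that case $|\Phi_S-R_Sb|\le(n+1)\Xi$, and so
$$\|\bar W_S^jb\|\le\|\Phi_S[j]\|+(n+1)\Xi\qquad(0\le j\le n). \tag{12}$$

*Step 5. Conclusion.* Put
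$$Z=(n+1)\Xi+m^{-1/2}+\sum_{j=0}^n|\langle\hat z,(W^j-\bar W_S^j)b\rangle|.$$
Step 4 and Lemma 3 with $X=\hat z^{\mathsf T}$ give $\mathbb EZ=O(n^6\beta)$. If $K$ is large, then $Z\le\omega<1$ with probability at least $9/10$. On this event, outside the exceptional event of (7) in the second construction, (12) yields
$$|\langle z,W^jb\rangle|\le\|\Phi_S[j]\|+\omega.$$
Assertions 2 and 3 now follow from (9) and (10). ∎

**Corollary 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $1/4\le\theta<1$, $0<\varepsilon\le\varepsilon_0$, $\Gamma\ge1/(\varepsilon(1-\theta))$ and $m\ge\Gamma^{72}$. Fix a unit vector $b\in\mathbb R^m$, let $\mathcal I$ be $\{0,1,2,\dots\}$ or $\mathbb Z$, and put*
$$t=\theta^2,\qquad\alpha=\tfrac14\sqrt{1-t},\qquad Y=UV,\qquad w=\alpha\sum_{i\in\mathcal I}t^{|i|}Y^ib. \tag{13}$$
*Suppose that, for all orthogonal $U,V$ with $\|w\|\le1/2$, a $(c,r)$-protocol lets Alice find $z$ with $\|z-w\|\le\varepsilon$ with probability at least $2/3$. Then*
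$$c=\Omega\Big(m\frac{\log(1/\varepsilon)}{\log(1/\theta)}\Big).$$
*If $c\le m^2\Gamma^{-69}$, then also $r\ge\log(2^{-12}/\varepsilon)/\log(1/\theta)$.*

*Proof.* If $c>m^2\Gamma^{-69}$, then $c>m\Gamma^3$ and the first claim holds. So assume $c\le m^2\Gamma^{-69}$. After projecting onto the unit ball, we may assume $\|z\|\le1$.

Let $U,V$ be Haar distributed. Put $N=\lceil\Gamma^2\rceil$, $n=4N$ and $v_i=Y^ib$, so that $W^{2i}(b,0)=(v_i,0)$. We use Theorem 2 with the vectors $(b,0)$ and $(z,0)$. Since $\Gamma\ge1/\varepsilon_0$ is large, we have $\omega\le\Gamma^{-5}$ and $t^N\le e^{-\Gamma}$. Hence $N\omega\le1$, and $\eta=(\omega+t^N)/(1-t)$ satisfies $\sqrt{N+1}\,\eta\le\varepsilon/2$.

Let $\mathcal E$ be the event in assertion 1 of Theorem 2. On $\mathcal E$ we have $|\langle v_i,v_{i'}\rangle|\le\omega$ for distinct $i,i'\in[-N,N]$. Expanding (13), we get
$$\|w\|^2\le\alpha^2\Big(\frac2{1-t}+\frac{4\omega+8t^N}{(1-t)^2}\Big)\le\frac14,\qquad|\langle w,v_i\rangle-\alpha t^i|\le\eta\quad(0\le i\le N).$$
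We can therefore fix the coins so that $\mathcal E$ and $\|z-w\|\le\varepsilon$ hold together with probability at least $3/5$. Call this joint event $\mathcal E'$.

Let $k$ be the largest integer with $t^k\ge64\varepsilon$. Then
$$2k+2>\frac{\log(1/(64\varepsilon))}{\log(1/\theta)}. \tag{14}$$
Also $t^N\le t^k/2$, which gives $\alpha^2\sum_{i=k}^Nt^{2i}\ge t^{2k}/64$. On $\mathcal E'$, the Gram matrix of $v_0,\dots,v_N$ has norm at most $2$, so $\sum_{i=k}^N\langle z-w,v_i\rangle^2\le2\varepsilon^2$. It follows that
$$\Big(\sum_{i=k}^N\langle z,v_i\rangle^2\Big)^{1/2}\ge\frac{t^k}8-\frac\varepsilon2-\sqrt2\,\varepsilon\ge\frac{3t^k}{32}\quad\text{on }\mathcal E'. \tag{15}$$

The event $\mathcal E'$ meets each of the events in assertions 2 and 3 of Theorem 2. If $r+2\le2k$, assertion 2 bounds the left side of (15) by $\sqrt{N+1}\,\omega\le t^k/128$, which is impossible. So $r\ge2k-1$.

Since $t\ge1/16$, assertion 3 bounds the same quantity by
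$$t^k/128+2\cdot8^{\,4+2^{24}c/m}\,4^{-k}t^k.$$
Comparison with (15) gives $3\cdot2^{24}c/m>2k-17$. Both claims now follow from (14) and $\log(1/\theta)\le\log4$, provided $\varepsilon_0$ is small. ∎

We turn to the matching protocols. For $u=(x,y)$, put
$$h(u)=(f(y),g(x)),\qquad F=I-h,\qquad P=P_{C\times D},\qquad\sigma=\sqrt{1-\rho^2}.$$
Then $h$ is a $\rho$-contraction and $u^*=Ph(u^*)$. In the public case, $\theta^2=(1-\sigma)/(1+\sigma)$.

To *round $a\in\mathbb R^d$ at level $\nu$*, round each coordinate at random, without bias, to an adjacent multiple of $\nu/\sqrt d$. The mean squared error is at most $\nu^2/4$. If $\|a\|\le A\nu$ with $A\ge1$, the resulting integer vector has $\ell_1$ norm at most $(A+1)d$. It can therefore be sent with $O(d\log(2A))$ bits.

*Algorithm 2.* Let $u_0=0$. At step $k$, put
$$\begin{aligned}
\lambda_k&=0,& p_k&=Ph(u_k)-u_k&&\text{(private)},\\
\lambda_k&=\min\{1+k/4,\,1/\sigma\},& p_k&=2\big(P(u_k-\lambda_kFu_k)-u_k\big)&&\text{(public)}.
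\end{aligned}$$
Each party computes its own block $a\in\mathbb R^d$ of $p_k$, rounds it and sends it. There are two versions.

- *Fine version:* round at level $\nu$, and let $\gamma=1$.
- *Coarse version:* send the least integer $i\ge0$ with $\|a\|\le2^i\nu$, round at level $2^i\nu$, and let $\gamma=1/2$.

With $\hat p_k$ the rounded vector, both parties determine $u_{k+1}$ from
$$(I+\lambda_kF)u_{k+1}=(I+\lambda_kF)u_k+\gamma\hat p_k.$$
This equation has a unique solution by Banach's theorem. In the private case it does not involve $F$.

**Theorem 3.** *Let $\theta\in[1/4,1)$ be given by (3). Let $0<\varepsilon\le1/2$, $\Gamma=1/(\varepsilon(1-\rho))$, $d\ge\log\Gamma$ and $\|u^*\|\le1$. With suitable parameters, Algorithm 2 gives both parties a point within $\varepsilon$ of $u^*$ with probability at least $2/3$. The fine version uses at most $(\log(1/\varepsilon)+O(1))/\log(1/\theta)$ messages of $O(d\log\Gamma)$ bits each. The coarse version uses $O(d\log(1/\varepsilon)/\log(1/\theta))$ bits in all.*

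*Proof.* Put $\phi_\lambda(u)=(u-u^*)+\lambda(Fu-Fu^*)$, and abbreviate $\lambda=\lambda_k$ and $\phi=\phi_\lambda(u_k)$. Then $\phi_\lambda(u_{k+1})=\phi+\gamma\hat p_k$. The conditional variance of $\hat p_k$ is at most $\nu^2/2$ in the fine version and at most $\|p_k\|^2+\nu^2/2$ in the coarse version. Moreover,
$$\|\phi+\gamma p_k\|^2=(1-\gamma)\|\phi\|^2+\gamma\|\phi+p_k\|^2-\gamma(1-\gamma)\|p_k\|^2.$$
In both versions, therefore,
$$\mathbb E\big[\|\phi_\lambda(u_{k+1})\|^2\mid u_k\big]\le(1-\gamma)\|\phi\|^2+\gamma\|\phi+p_k\|^2+\nu^2. \tag{16}$$

In the private case, $\|\phi+p_k\|=\|Ph(u_k)-u^*\|\le\theta\|\phi\|$.

In the public case, put $\iota=\langle u_k-u^*,Fu_k-Fu^*\rangle$. The contraction property of $h$ reads
$$2\iota\ge\sigma^2\|u_k-u^*\|^2+\|Fu_k-Fu^*\|^2. \tag{17}$$
Since $u^*=P(u^*-\lambda Fu^*)$, we have
$$\phi+p_k=(2P-I)(u_k-\lambda Fu_k)-(2P-I)(u^*-\lambda Fu^*).$$
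The reflection $2P-I$ is nonexpansive, so $\|\phi+p_k\|^2\le\|\phi\|^2-4\lambda\iota$. Set $\lambda_{-1}=\lambda_0$. By (17),
$$\|\phi\|^2-\|\phi_{\lambda_{k-1}}(u_k)\|^2\le\tfrac14(2+4\lambda)\iota\le4\gamma\lambda\iota.$$
If $\lambda=1/\sigma$, then (17) also gives $\|\phi\|^2\le2(1+\sigma)\iota/\sigma^2$, and hence $\|\phi+p_k\|\le\theta\|\phi\|$.

Let $E_k=\mathbb E\|\phi_{\lambda_{k-1}}(u_k)\|^2$, with $\lambda_{-1}=\lambda_0$ in both cases. Then $E_0\le9$ and $E_k\ge\mathbb E\|u_k-u^*\|^2$. Put $k_0=0$ in the private case and $k_0=\lceil4/\sigma\rceil$ in the public case, so that $k_0=O(1/\log(1/\theta))$. By (16), $E_{k+1}\le E_k+\nu^2$ for every $k$, and
$$E_{k+1}\le(1-\gamma(1-\theta^2))E_k+\nu^2\qquad(k\ge k_0).$$
Stop at the least $L$ with $9(1-\gamma(1-\theta^2))^{L-k_0}\le\varepsilon^2/20$, and take $\nu^2=\varepsilon^2/(20L)$. Then $\|u_L-u^*\|\le\varepsilon$ with probability at least $9/10$. For $\gamma=1$ we have $L\le k_0+1+\log(14/\varepsilon)/\log(1/\theta)$. For $\gamma=1/2$ we have $L=O(\log(1/\varepsilon)/\log(1/\theta))$.

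Reverse the order of speaking at each step and merge consecutive transmissions of one party. This gives $L+1$ messages.

Finally, $\|p_k\|\le2\|\phi\|\le\frac52\|\phi_{\lambda_{k-1}}(u_k)\|$ and $E_k\le10$. So, with probability at least $9/10$, all blocks have norm at most $30\sqrt L$. Let a party send zero in place of any larger block. Since $30\sqrt L/\nu=O(\Gamma^2)$, a block then always costs $O(d\log\Gamma)$ bits in the fine version and $O(d+\log\Gamma)=O(d)$ bits in the coarse version. ∎

*Proof of Theorem 1.* The upper bounds follow from Theorem 3. The fine version uses $O(d\,\Gamma\log\Gamma)$ bits, which is at most $d^2\Gamma^{-70}$ if $\varepsilon_0$ is small. For the lower bounds, note that $\theta\ge1/4$, and use the notation (13).

*Private couplings.* Take $m=d$, $C=D=\mathbb R^d$ and
$$f(y)=\rho Uy+\alpha b,\qquad g(x)=\rho Vx. \tag{18}$$
Then $\tilde x=tY\tilde x+\alpha b$, so $\tilde x=w$ with $\mathcal I=\{0,1,\dots\}$. Also $\|\tilde y\|\le\|w\|$. Thus $\|w\|\le1/2$ implies $\|u^*\|\le1$, and Corollary 1 applies.

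*Public couplings.* Take $m=\lfloor d/2\rfloor$ and regard $\mathbb R^{2m}$ as a subspace of $\mathbb R^d$. Let $C$ and $D$ be the ranges of the isometries
$$J_Ca=(a,U^{\mathsf T}a)/\sqrt2,\qquad J_Da=(a,Va)/\sqrt2. \tag{19}$$
Let $f(y)=\rho y+\sqrt2\,\sigma\alpha(b,0)$ and $g(x)=\rho x$. These mappings do not depend on $U,V$.

Write $\tilde x=J_Ca$. Since $J_C^{\mathsf T}J_D=(I+Y)/2$, equation (2) becomes
$$\Big(I-\frac{\rho^2}4(2I+Y+Y^{-1})\Big)a=\sigma\alpha b. \tag{20}$$
We have $\rho^2/4=t/(1+t)^2$ and $\sigma=(1-t)/(1+t)$. The operator in (20) therefore equals $(I-tY)(I-tY^{-1})/(1+t)^2$, whose inverse is $\sigma^{-1}\sum_{i\in\mathbb Z}t^{|i|}Y^i$. So $a=w$ with $\mathcal I=\mathbb Z$.

Again $\|\tilde y\|\le\|\tilde x\|=\|w\|$. From her output $x$, Alice obtains the approximation $J_C^{\mathsf T}x$ of $w$. Since $m\ge\Gamma^{72}$ and $d^2\Gamma^{-70}\le m^2\Gamma^{-69}$, Corollary 1 gives both lower bounds. ∎

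## 4. Applications

### 4.1. Convex Minimization Problems

Let Alice and Bob hold $1$-strongly convex functions $\varphi_1$ and $\varphi_2$ on $\mathbb R^d$ with $\kappa$-Lipschitz gradients. Assume that $\|\nabla\varphi_i(0)\|\le\kappa$ and that the minimizer $x^*$ of $\varphi_1+\varphi_2$ has norm at most $1$. Alice must output a point within $\varepsilon$ of $x^*$ with probability at least $2/3$.

The next theorem supplies the factor $\sqrt\kappa$ that is absent from [9]. It also gives a bound on rounds of the order found in [12], with a bit budget in place of the span assumption.

**Theorem 4.** *Let $\kappa\ge3$, $0<\varepsilon\le\varepsilon_0$, $d\ge(\kappa/\varepsilon)^{80}$ and $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Every protocol for this problem uses $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ bits, even if the functions are quadratic. If it uses at most $d^2(\varepsilon/\kappa)^{70}$ bits, it needs at least $\log(2^{-12}/\varepsilon)/\log(1/\theta)$ messages. Conversely, $O(d\sqrt\kappa\log(\kappa/\varepsilon))$ bits suffice, so the bound on bits has the exact order when also $\varepsilon\le1/\kappa$.*

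*Proof.* Put $\rho=(\kappa-1)/(\kappa+1)$. Then $\theta$ is the public value in (3). With $C,D$ as in (19), let
$$\begin{aligned}
\varphi_1(x)&=\tfrac12\|x\|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,C)^2-(\kappa+1)\sigma\alpha\langle(b,0),x\rangle,\\
\varphi_2(x)&=\tfrac12\|x\|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,D)^2.
\end{aligned}$$
These functions satisfy the conditions on convexity and on the gradients. The minimizer $x^*=(a,a')$ is determined by
$$a=\tfrac\rho2(U+V^{\mathsf T})a'+\sigma\alpha b,\qquad a'=\tfrac\rho2(U^{\mathsf T}+V)a.$$
Eliminating $a'$ gives (20). Hence $a=w$ and $\|x^*\|\le2\|w\|$. Corollary 1 with $\Gamma=\kappa/\varepsilon$ gives the lower bounds.

For the upper bound, let $\lambda=\kappa^{-1/2}$. For a $1$-strongly convex $\varphi$ with $\kappa$-Lipschitz gradient, the mapping $2(I+\lambda\nabla\varphi)^{-1}-I$ is $\theta$-Lipschitz [20]. Take these mappings for $\varphi_1$ and $\varphi_2$ as private couplings $f$ and $g$, with $C=D=\mathbb R^d$. Then
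$$u^*=\big(x^*-\lambda\nabla\varphi_1(x^*),\ x^*+\lambda\nabla\varphi_1(x^*)\big),\qquad\|u^*\|\le5\sqrt\kappa.$$
Rescale by $5\sqrt\kappa$, apply Theorem 3, and output the mean of the two blocks. ∎

### 4.2. The Split Feasibility Problem

Let Alice hold a closed convex set $C\subseteq\mathbb R^d$. Let Bob hold a closed convex set $Q\subseteq\mathbb R^d$ and a matrix $T$ with $\|T\|\le1$. Assume that some $\bar x\in C$ with $\|\bar x\|\le1$ satisfies $T\bar x\in Q$. With probability at least $2/3$, Alice must output $z$ with $\operatorname{dist}(z,C)\le\varepsilon$ and $\operatorname{dist}(Tz,Q)\le\varepsilon$.

**Theorem 5.** *Let $0<\varepsilon\le\varepsilon_0/4$ and $d\ge\varepsilon^{-80}$. This problem requires $\Omega(d/\varepsilon)$ bits, even when $T=I$ and $C,Q$ are affine subspaces. It can be solved with $O(d\varepsilon^{-1}\log(1/\varepsilon))$ bits.*

*Proof.* Let $m=\lfloor d/2\rfloor$ and $\theta=\rho=1-2\varepsilon/\varepsilon_0$. Take $f,g$ from (18), acting on $\mathbb R^m$, and put
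$$C=\{(x,y):x=f(y)\},\qquad Q=\{(x,y):y=g(x)\}.$$
Then $C\cap Q=\{u^*\}$. If $z\in\mathbb R^{2m}$ is within $\varepsilon$ of both sets, then $\|z-h(z)\|\le2\varepsilon$, and so $\|z-u^*\|\le2\varepsilon/(1-\rho)=\varepsilon_0$. Corollary 1, with accuracy $\varepsilon_0$ and $\Gamma=1/\varepsilon$, gives the lower bound.

For the upper bound, let $D=T^{-1}(Q)$ and $\rho=1-\varepsilon/4$. The mapping
$$h_0(x,y)=\big((2P_C-I)y,\,(2P_D-I)x\big)$$
is nonexpansive and fixes $\bar u=(\bar x,\bar x)$. Let $u^*=(\tilde x,\tilde y)$ be the fixed point of $\rho h_0$. Monotonicity of $I-h_0$ gives $\langle u^*,u^*-\bar u\rangle\le0$, so $\|u^*\|\le\sqrt2$. The point $(\tilde x+\tilde y)/2$ is within
$$\tfrac12\|u^*-h_0(u^*)\|=\tfrac12(1/\rho-1)\|u^*\|\le\varepsilon/2$$
of both $P_C\tilde y$ and $P_D\tilde x$. Finding $u^*$ is an unconstrained intermixed problem with private couplings. After rescaling, Theorem 3 solves it to accuracy $\varepsilon/2$ at the stated cost. ∎

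## 5. Numerical Examples

*Example 1.* In the range of Theorem 1, the optimal number of messages per decimal digit of accuracy tends to $\log10/\log(1/\theta)$ as $\varepsilon\to0$. Table 1 evaluates this formula.

**Table 1.** Messages per decimal digit.

| $\rho$ | Private couplings | Public couplings |
|---|---|---|
| 0.5 | 3.3 | 1.7 |
| 0.9 | 21.9 | 4.9 |
| 0.99 | 229.1 | 16.2 |
| 0.999 | 2301.4 | 51.5 |

*Example 2.* In Algorithm 1, let all the monotone operators vanish and let $C_0=\mathbb R^d$. Take $f(x)=g(x)=\rho x+(1-\rho)a$ with $a\ne0$, and $x_1=y_1=0$. Then $u^*=(a,a)$ and
$$\|x_n-a\|=\|a\|\prod_{k<n}\big(1-(1-\rho)\eta_k\alpha_k\big).$$
When $\alpha_k\to0$, as assumed in [3], this decays more slowly than every geometric sequence. So Algorithm 1, run with an exchange at each step, does not attain the optimal number of messages.

## 6. Conclusion

1. Under its assumptions, Theorem 1 gives the exact order of the number of bits needed to solve the intermixed problem. Under a budget of $d^2\Gamma^{-70}$ bits, it also gives the leading term of the number of messages.
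2. Making the two contractions public reduces the factor $(1-\rho)^{-1}$ to $(1-\rho)^{-1/2}$, even though the two solution sets remain private.
3. The results count communication only, and the protocols assume that each party can project onto its own solution set. The exponents $70$ and $80$ have not been optimized. We do not determine the complexity in smaller dimensions, and Theorem 5 leaves a logarithmic gap.

## References

[1] A. Moudafi, "Split monotone variational inclusions," *J. Optim. Theory Appl.*, vol. 150, 2011.

[2] Z. Yao, S. M. Kang, and H.-J. Li, "An intermixed algorithm for strict pseudo-contractions in Hilbert spaces," *Fixed Point Theory Appl.*, Article 206, 2015.

[3] W. Sriprad and S. Srisawat, "An iterative method for solving split monotone variational inclusion problems and finite family of variational inequality problems in Hilbert spaces," *Int. J. Math. Math. Sci.*, 2021.

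[4] A. S. Nemirovsky, "On optimality of Krylov's information when solving linear operator equations," *J. Complexity*, vol. 7, 1991.

[5] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *Proc. ICML*, 2022.

[6] U. Jang and E. K. Ryu, "Higher-order derivatives do not accelerate the computation of fixed points," arXiv:2607.05947, 2026.

[7] T. Roughgarden and O. Weinstein, "On the communication complexity of approximate fixed points," *Proc. FOCS*, 2016.

[8] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," *Proc. STOC*, 2017.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[10] J. H. Korhonen and D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," *Proc. NeurIPS*, 2021.

[11] Z. Li, D. Kovalev, X. Qian, and P. Richtárik, "Acceleration for compressed gradient descent in distributed and federated optimization," *Proc. ICML*, 2020.

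[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *Proc. NeurIPS*, 2015.

[13] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," *Proc. SODA*, 2020.

[14] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *Proc. COLT*, 2019.

[15] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *Proc. FOCS*, 2023.

[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[17] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *Proc. FOCS*, 2017.

[18] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

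[19] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[20] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[21] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued Var. Anal.*, vol. 25, 2017.

[22] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *Proc. NeurIPS*, 2017.

[23] M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis*, Princeton University Press, 1981.

[24] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, 2012.
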